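\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Rfb}{R_{\mathrm{fb}}}

\title{\large\bf Convergence of a graph algorithm to the discriminating kernel\\ of a constrained nonlinear system: A one-edge proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Decardi-Nelson and Liu for their graph-based computation of robust control invariant sets. It assumes only compact state and input constraints, dynamics continuous in the state and the input, and cell diameters tending to zero. Shadowing of infinite paths is replaced by one edge per iteration and one convergent subsequence of inputs. Invariance is understood as in the original proof, where the input may depend on the current disturbance, so the limit is the discriminating kernel. If the input must be chosen before the disturbance, and the dynamics can leave the state constraint, a scalar example shows that the theorem is false. For that notion of invariance, the same argument proves convergence after a change in the selection step.
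\end{abstract}

\noindent{\bf Keywords:} Invariant sets; Discriminating kernel; Subdivision; Symbolic image; Nonlinear systems.

\section{Introduction}\label{sec:intro}

Robust control invariant sets describe where a controller can enforce constraints indefinitely in spite of disturbances. For nonlinear systems the largest such set usually has to be approximated. Decardi-Nelson and Liu \cite{DL} proposed an algorithm that repeatedly subdivides a covering, builds one directed graph for each disturbance value, and keeps the cells from which every graph has an infinite path. Their main theorem \cite[Theorem~3]{DL} identifies the limit of this process with the largest robust control invariant set.

The proof in \cite{DL} rests on Osipenko's theory of symbolic images \cite{Osipenko}. One inclusion builds on an enclosure theorem for autonomous systems. The other appeals to $\varepsilon$-orbits, weak shadowing and the convergence of admissible paths to trajectories, for which Theorems~14 and~41 of \cite{Osipenko} are cited. We know of no other proof for this algorithm.

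Several related results are known. Bertsekas \cite{Bertsekas} used compactness to show that the exact backward recursion converges to the largest invariant set. Li and Liu \cite[Proposition~3]{LL} give a short version of that argument for finitely many inputs and no disturbance. These two results do not involve cells. Dellnitz and Hohmann \cite{DH} introduced the subdivision algorithm for autonomous maps. They proved its convergence by showing that the target set is never discarded and that the limit set is invariant. Rieger \cite[Propositions~6--8]{Rieger} treated selection by infinite paths for homeomorphisms, constructing a whole trajectory through successive subsequences. Grid and subdivision methods for control systems were developed in \cite{SP,Szolnoki}. For differential games, the idea of reaching the discriminating kernel by repeatedly intersecting viability kernels goes back to \cite{CQS}.

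This paper proves the theorem of \cite{DL} directly from the definitions. The division into two inclusions is that of \cite{DH,DL}, and the compactness step is the classical one of \cite{Bertsekas,DH,LL}. The simplification lies in seeing that this step alone suffices, although the algorithm is phrased in terms of infinite paths. Every edge at iteration $k$ ends in the set that survived iteration $k-1$. Hence only the \emph{first edge} of a path has to be passed to the limit. No pseudo-orbits, shadowing, strongly connected components or limits of trajectories are needed, and no cited result is used. The argument also shows which order of input and disturbance the algorithm computes, and how to obtain the other order.

Section~\ref{sec:prelim} states the problem and the algorithm. Section~\ref{sec:conv} contains the whole proof of the convergence theorem, and Section~\ref{sec:fb} treats inputs chosen before the disturbance. Two examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:end} concludes.

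\medskip
\noindent\textbf{Notation.} The Euclidean norm is written $|\cdot|$. A set in an argument of a function denotes an image, as in $f(B,U,w)=\{f(x,u,w): x\in B,\ u\in U\}$. For a finite directed graph $G$, with loops allowed, $I^+(G)$ is the set of vertices at which an infinite path starts. Equivalently, these are the vertices from which some directed cycle can be reached.

\section{Preliminaries}\label{sec:prelim}

\subsection{System description and problem formulation}

The system under study is
\begin{equation}\label{eq:sys}
x^+=f(x,u,w),\qquad x\in X,\quad u\in U,\quad w\in W,
\end{equation}
with state $x$, input $u$ and disturbance $w$. The sets $X$, $U$ and $W$ are nonempty.

\begin{assumption}[Compactness]\label{as:compact}
The sets $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ are compact.
\end{assumption}

\begin{assumption}[Continuity]\label{as:cont}
For each $w\in W$, the map $f(\cdot,\cdot,w):X\times U\to\mathbb R^n$ is continuous.
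\end{assumption}

These are weaker than the assumptions of \cite{DL}, which also ask for smooth dynamics, compact $W$, and the origin in the interiors of $U$ and $W$.

\begin{definition}[Two forms of robust control invariance]
A set $S\subseteq X$ is \emph{discriminating} if
\begin{equation}\label{eq:disc}
\forall x\in S\quad \forall w\in W\quad \exists u\in U:\qquad f(x,u,w)\in S.
\end{equation}
It is \emph{feedback invariant} if
\begin{equation}\label{eq:fb}
\forall x\in S\quad \exists u\in U\quad \forall w\in W:\qquad f(x,u,w)\in S.
\end{equation}
\end{definition}

Both properties are preserved by arbitrary unions. There is therefore a largest discriminating set $D(X)$, called the discriminating kernel, and a largest feedback invariant set $\Rfb(X)$. Either may be empty, and $\Rfb(X)\subseteq D(X)$.

In \cite{DL} one symbol, $R(X)$, stands for both sets. Definition~2 there expresses \eqref{eq:fb}. However, $R(X)$ is also called the discriminating kernel, and the property argued for in the convergence proof \cite[Lemma~2]{DL} is \eqref{eq:disc}. We thus prove the theorem with $R(X)=D(X)$, and then deal with $\Rfb(X)$.

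In addition, Assumption~2 of \cite{DL} writes $X$ as the codomain of $f$. Taken literally, this gives $\Rfb(X)=D(X)=X$, a trivial case that Theorem~\ref{thm:main} includes. We allow $f$ to leave $X$, as it does in the examples of \cite{DL}.

\subsection{Graph construction and selection}\label{sec:alg}

Algorithm~1 of \cite{DL} starts from $R_0=X$. Iteration $k=1,2,\dots$ has three steps.
\begin{itemize}
\item \emph{Subdivision.} Divide $R_{k-1}$ into a finite family $\hat{\mathcal C}_k$ of nonempty closed cells, with union $R_{k-1}$ and diameters at most $d_k$, where $d_k\to0$. Bisection along the coordinates in cyclic order is one such rule. The cells may overlap.
\item \emph{Graph construction.} For each $w\in W$, form the graph $G^k_w$ with vertex set $\hat{\mathcal C}_k$ and an edge $B\to B'$ exactly when $f(B,U,w)\cap B'\neq\emptyset$.
\item \emph{Selection.} Let $R_k$ be the union of the cells in
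\begin{equation}\label{eq:select}
\mathcal C_k=\bigcap_{w\in W}I^+(G^k_w).
\end{equation}
\end{itemize}
As in \cite[Theorem~3]{DL}, the graphs are exact rather than sampled, and the iteration runs indefinitely. If some $R_k$ is empty, so are all later ones. By construction the sets $R_0\supseteq R_1\supseteq\cdots$ are closed. Their limit is
\[
R_\infty=\bigcap_{k\ge0}R_k .
\]

\section{Main results}

\subsection{Convergence of the algorithm}\label{sec:conv}

The first lemma says that the algorithm never discards too much.

\begin{lemma}\label{lem:keep}
Every discriminating set $S$ is contained in $R_\infty$.
\end{lemma}

\begin{proof}
We have $S\subseteq R_0$. Suppose $S\subseteq R_{k-1}$, so that $\hat{\mathcal C}_k$ covers $S$. By \eqref{eq:disc}, in each graph $G^k_w$, every cell that meets $S$ has an edge to a cell that meets $S$. Following such edges gives an infinite path. Hence every cell that meets $S$ is selected, and $S\subseteq R_k$.
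\end{proof}

The second lemma says that, in the limit, it discards enough.

\begin{lemma}\label{lem:limit}
Under Assumptions~\ref{as:compact} and~\ref{as:cont}, the set $R_\infty$ is discriminating.
\end{lemma}

\begin{proof}
Fix $x\in R_\infty$ and $w\in W$. For each $k\ge1$, some cell $B_k\in\mathcal C_k$ contains $x$. This cell has an outgoing edge in $G^k_w$, and all vertices of $G^k_w$ are subsets of $R_{k-1}$. So there are $x_k\in B_k$ and $u_k\in U$ with
\begin{equation}\label{eq:edge}
|x_k-x|\le d_k,\qquad f(x_k,u_k,w)\in R_{k-1}.
\end{equation}
As $U$ is compact, $u_k\to u\in U$ along a subsequence. Along it, $f(x_k,u_k,w)\to f(x,u,w)$ by continuity. For each $j$, the terms with $k>j$ lie in the closed set $R_j$, and so does their limit. Thus $f(x,u,w)\in R_\infty$.
\end{proof}

Together they give the theorem of \cite{DL}.

\begin{theorem}\label{thm:main}
Let system \eqref{eq:sys} satisfy Assumptions~\ref{as:compact} and~\ref{as:cont}, and let the sets $R_k$ be generated as in Section~\ref{sec:alg}. Then
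\[
R_\infty=D(X).
\]
\end{theorem}

\begin{proof}
Lemma~\ref{lem:keep} gives $D(X)\subseteq R_\infty$, and Lemma~\ref{lem:limit} gives $R_\infty\subseteq D(X)$.
\end{proof}

The convergence is automatically uniform. For $\varepsilon>0$, the compact sets $\{x\in R_k:\operatorname{dist}(x,R_\infty)\ge\varepsilon\}$ are nested and have empty intersection, so they are empty for large $k$. Here $\operatorname{dist}(x,\emptyset)=\infty$. Hence $R_k\to D(X)$ in the Hausdorff metric if $D(X)\ne\emptyset$. Otherwise $R_k$ is empty after finitely many iterations.

\subsection{Inputs chosen before the disturbance}\label{sec:fb}

By Theorem~\ref{thm:main}, the algorithm converges to $\Rfb(X)$ if and only if $\Rfb(X)=D(X)$. This holds, for instance, when $W$ is a single point, but Section~\ref{sec:ex1} shows that it can fail. The reason is that the input $u_k$ in \eqref{eq:edge} depends on $w$. To remove this dependence, keep a cell when one and the same input produces an outgoing edge in all the graphs:
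\begin{equation}\label{eq:selectfb}
\mathcal C_k=\bigl\{B\in\hat{\mathcal C}_k:\ \exists u\in U\ \ \forall w\in W,\ \ f(B,u,w)\cap R_{k-1}\neq\emptyset\bigr\}.
\end{equation}

\begin{theorem}\label{thm:fb}
Let system \eqref{eq:sys} satisfy Assumptions~\ref{as:compact} and~\ref{as:cont}, and let the sets $R_k$ be generated as in Section~\ref{sec:alg}, with \eqref{eq:selectfb} in place of \eqref{eq:select}. Then
\[
R_\infty=\Rfb(X).
\]
\end{theorem}

\begin{proof}
We have $\Rfb(X)\subseteq R_0$. Suppose $\Rfb(X)\subseteq R_{k-1}$, and let $x\in\Rfb(X)$. A cell of $\hat{\mathcal C}_k$ containing $x$ passes the test \eqref{eq:selectfb} with the input that \eqref{eq:fb} provides at $x$. Hence $x\in R_k$, and by induction $\Rfb(X)\subseteq R_\infty$.

Conversely, let $x\in R_\infty$. For each $k\ge1$, take $B_k\in\mathcal C_k$ containing $x$ and an input $u_k$ with which $B_k$ passes \eqref{eq:selectfb}. Fix a subsequence along which $u_k\to u\in U$. These choices do not involve $w$. For any $w\in W$, there are now $x_k\in B_k$ satisfying \eqref{eq:edge}, and $f(x_k,u_k,w)\to f(x,u,w)$ along the fixed subsequence. The sets $R_j$ are again closed and nested, so $f(x,u,w)\in R_\infty$. Thus $R_\infty$ satisfies \eqref{eq:fb}, and $R_\infty\subseteq\Rfb(X)$.
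\end{proof}

\section{Illustrative examples}\label{sec:ex}

Both examples are scalar and are solved exactly. The first shows that the distinction between \eqref{eq:disc} and \eqref{eq:fb} cannot be avoided. The second shows why \eqref{eq:edge} must involve $R_{k-1}$ and not merely $X$.

\subsection{Example 1}\label{sec:ex1}

Let
\[
x^+=u+x^2w,\qquad X=[-2,2],\quad U=[-6,6],\quad W=[-1,1].
\]
The dynamics are polynomial, and all three sets are compact neighbourhoods of the origin. For any $x,y\in X$ and $w\in W$, the input $u=y-x^2w$ lies in $U$ and sends $x$ to $y$. Every graph $G^k_w$ therefore contains all possible edges, including loops. The algorithm of \cite{DL} discards nothing, and $R_\infty=[-2,2]$.

On the other hand, $[-1,1]$ is feedback invariant with $u=0$. Let $S$ be any nonempty feedback invariant set, and put $s=\sup_{x\in S}|x|$. For each $x\in S$ there is an input $u$ with $u-x^2$ and $u+x^2$ both in $[-s,s]$, which forces $x^2\le s$. Hence $s^2\le s$, so $s\le1$. It follows that
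\[
\Rfb(X)=[-1,1]\ \neq\ [-2,2]=R_\infty .
\]
Thus, once $f$ may leave $X$, Theorem~3 of \cite{DL} is false under the reading \eqref{eq:fb}. With the selection \eqref{eq:selectfb}, the limit is $[-1,1]$ by Theorem~\ref{thm:fb}.

\subsection{Example 2}

Let
\[
x^+=-x+w,\qquad X=[-2,2],\quad U=W=[-1,1],
\]
where the input has no effect. Under a constant disturbance $w$, the state alternates between $x$ and $w-x$. Every $x\in[-1,1]$ therefore stays in $X$ under every constant disturbance. Consequently, a single application of \eqref{eq:select} to a covering of all of $X$, however fine, retains $[-1,1]$.

Yet at any state, one of $w=\pm1$ gives $|x^+|=|x|+1$, so $D(X)=\emptyset$. By Theorem~\ref{thm:main} and the remark after it, the iterated algorithm discards every cell in finitely many steps. It is therefore not enough to know that paths in each graph approximate trajectories in $X$. Time-varying disturbances are accounted for because each graph is built on the cells that survived all graphs of the previous iteration.

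\section{Concluding remarks}\label{sec:end}

For compact state and input constraints and continuous dynamics, the convergence of the algorithm of \cite{DL} reduces to two facts. Cells that meet a discriminating set are always kept, and every kept cell has an edge into the previous approximation. As the cell diameters tend to zero, the limit is the discriminating kernel. Requiring a common input for all disturbances yields the largest feedback invariant set instead, by the same argument. These results concern exact images of cells. Sampled implementations and the inner approximation algorithm of \cite{DL} are not addressed here.

\end{document}
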